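# Covering a Set of Sequences by Substring Patterns within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, posed by Brāzma, Ukkonen and Vilo, of covering $n$ sequences of total length $N$ by substring patterns so that the description length is as small as possible. Their greedy algorithm comes within a logarithmic factor of the optimum in time $O(nN)$. We give a polynomial-time algorithm that comes within a factor of 2. For every fixed $\epsilon>0$, the factor $2+\epsilon$ is reached in time $O(N\log^2 n)$. We also prove that the factor cannot be brought arbitrarily close to 1 unless P = NP, and that the greedy algorithm achieves no constant factor.

**Keywords:** MDL, substring patterns, union of patterns, approximation algorithms, suffix trees

## 1. Introduction

A family of related sequences, such as proteins with a common function, often has no single pattern that describes all its members. One then divides the family into groups and describes each group by its own pattern. The Minimum Description Length (MDL) principle [Ris78] compares such divisions without fixing the number of groups. It charges once for each pattern, and it charges each sequence for the part that its pattern leaves unexplained.

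Kilpeläinen, Mannila and Ukkonen [KMU95] approximated this cost within a logarithmic factor for patterns whose variables stand for single letters. Brāzma, Ukkonen and Vilo [BUV95, BUV96] treated substitutions of arbitrary length and derived the cost from a probabilistic model. Their algorithm adapts the greedy set cover method [Chv79]. For substring patterns it finds, in time $O(nN)$, a cover whose description length is within a factor of about $\ln n$ of the optimum $M_{opt}$ [BUV95, Theorem 3]. We know of no later improvement of either bound. Later work on MDL pattern mining relies mostly on heuristic search (for a survey see [Gal22]).

The problem is a case of facility location, with patterns as facilities and sequences as clients. The general algorithms for that problem still lose a logarithmic factor on the cost of the facilities [You00]. Constant factors are known for metric costs (see [STA97], and [HMM26] for the present state). They do not apply here, because a sequence cannot use a pattern that it does not contain, however similar the two are.

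In this paper we replace the logarithmic factor by 2, and we obtain $2+\epsilon$ in nearly linear time. The property we exploit is that a substring pattern can be shortened: it then becomes cheaper and still matches all its sequences. From a fractional cover we extract, for each sequence, a long *core* that is contained in half of the patterns used by that sequence. We then select cores, longest first. This follows the filtering and clustering scheme of Lin and Vitter [LV92] and of Shmoys, Tardos and Aardal [STA97]. The construction of the cores and the order of selection take the place of the triangle inequality.

The fractional cover is computed by multiplicative weights, as in Young's covering algorithms [You00, You14]. The linear program is too large to write down in nearly linear time, so we represent it by paths in a suffix tree. Implicit representations have been used in the same spirit for geometric covering problems [CH20, CHQ20].

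Section 2 defines the cost and its relaxation. Section 3 contains the results, the algorithms and the lower bounds. The conclusions list what remains open.

## 2. Description length of a cover

Let $\Sigma$ be a finite alphabet, and let $A$ be a set of $n$ nonempty strings over $\Sigma$ of total length $N$. We write $x\sqsubseteq\alpha$ if $x$ is a substring of $\alpha$. We identify the substring pattern $*x*$ with the nonempty word $x$. A *cover* of $A$ is a collection
$$\Omega=\{(x_1,B_1),\dots,(x_k,B_k)\},$$
where the nonempty *groups* $B_j$ partition $A$ and $x_j\sqsubseteq\alpha$ for all $\alpha\in B_j$.

In the Bernoulli model of [BUV95], a letter $c$ costs $\mu(c)=-\log P_1(c)$ bits in a pattern and $\lambda(c)=-\log P_2(c)$ bits in a substitution. Extend $\mu$ and $\lambda$ additively to words and to sets of words, and put
$$w(x)=\mu(x)+a,\qquad d(\alpha,x)=\lambda(\alpha)-\lambda(x)\quad(x\sqsubseteq\alpha).$$
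The description length, formula (11) of [BUV95], is
$$M(\Omega)=W(\Omega)+D(\Omega)+bn+b_0, \tag{1}$$
where
$$W(\Omega)=\sum_{j}w(x_j),\qquad D(\Omega)=\sum_j\sum_{\alpha\in B_j}d(\alpha,x_j).$$
The constants $a,b,b_0$ pay for stars and delimiters. We denote the minimum of (1) by $M_{opt}$. General regular patterns, which appear only in Proposition 3, are charged in the same way for their letters, with a constant charge for each star and each substitution.

Our algorithms need only that $a,b,b_0$ and all $\mu(c),\lambda(c)$ are positive. These numbers and $\Sigma$ are fixed, and the constants in our $O$-notation may depend on them. Arithmetic operations on code lengths take unit time. Shortening a word never raises its price:
$$z\sqsubseteq x\ \Longrightarrow\ w(z)\le w(x). \tag{2}$$

A *relaxed cover* may also use the empty word. Let $K^*$ be the minimum of $W+D$ over relaxed covers, so that $K^*+bn+b_0\le M_{opt}$. A relaxed cover becomes a cover if each string assigned to the empty word is reassigned to its first letter. This does not increase $D$, and it increases $W$ by at most $\sum_{c\in\Sigma}w(c)=O(1)$. Hence it suffices to construct relaxed covers.

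### 2.1 Fractional covers

A *fractional cover* $F$ consists of words $x_i$ with weights $y_i>0$, indexed by a finite set $I$, and of a set $I_\alpha\subseteq I$ for each $\alpha\in A$. The words may be empty and may repeat. Writing $y(S)=\sum_{i\in S}y_i$, we require that $y(I_\alpha)=1$ and that $x_i\sqsubseteq\alpha$ for every $i\in I_\alpha$. One occurrence of $x_i$ in $\alpha$ is stored for each such pair. We put
$$W(F)=\sum_{i\in I}y_iw(x_i),\qquad D_\alpha=\sum_{i\in I_\alpha}y_i\,d(\alpha,x_i),\qquad D(F)=\sum_{\alpha\in A}D_\alpha .$$

For a set of words $X$ containing the empty word and a number $t>0$, let $LP(X,t)$ be the linear program
$$\text{minimize}\quad (1+t)\sum_{x}w(x)Y_x+(1+1/t)\sum_{\alpha,x}d(\alpha,x)f_{\alpha x}$$
$$\text{subject to}\quad \sum_x f_{\alpha x}=1\ \ (\alpha\in A),\qquad 0\le f_{\alpha x}\le Y_x,\qquad 0\le Y_x\le 1 .$$
Here $x$ ranges over $X$, and $f_{\alpha x}$ is present only if $x\sqsubseteq\alpha$. Every relaxed cover $\Omega'$ with words from $X$ gives a solution of value at most $(1+t)W(\Omega')+(1+1/t)D(\Omega')$.

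Conversely, a solution gives a fractional cover by the usual splitting of facilities (cf. [CS03]). Cut the interval $[0,Y_x]$ at all the points $f_{\alpha x}$. Each piece becomes an index, with word $x$ and with its length as weight. It belongs to $I_\alpha$ if it lies in $[0,f_{\alpha x}]$. The value of the solution then equals $(1+t)W(F)+(1+1/t)D(F)$.

The objective coefficients may be irrational. Rounding them up to multiples of $1/V$, where $V$ is the number of variables, changes every value by at most 1. So a solution within 1 of the optimum can be found in polynomial time.

## 3. MDL approximation algorithms

Computing $M_{opt}$ is NP-hard [BUV95]. In fact, some constant factor has to be lost. Call a model *balanced* if $\Sigma=\{0,1\}$ and $\mu=\lambda$.

**Proposition 1** *In a balanced model, for every fixed $0\le\delta<1/260$, it is NP-hard to find a cover $\Omega$ with $M(\Omega)\le(1+\delta)M_{opt}+O(1)$.*

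Our main results show that a constant factor is attainable in every model.

**Theorem 1** *There is a deterministic polynomial-time algorithm that, given $A$, finds a substring pattern cover $\Omega$ such that every substring pattern cover $\Omega'$ of $A$ satisfies*
$$M(\Omega)\le M(\Omega')+2\sqrt{W(\Omega')D(\Omega')}+O(1).$$
*In particular,*
$$M(\Omega)\le 2M_{opt}+O(1).$$

Thus the factor is close to 1 whenever either the patterns or the substitutions make up a small share of the optimal description.

**Theorem 2** *There is a deterministic algorithm that, given $A$ and $0<\epsilon\le1/2$, finds a substring pattern cover $\Omega$ such that*
$$M(\Omega)\le(2+\epsilon)M_{opt}+O(1)$$
*in time $O(\epsilon^{-3}N\log^2(n/\epsilon))$.*

These factors cannot be obtained by a better analysis of the algorithm `Greedy` of [BUV95]. That algorithm repeatedly selects a word $x$ maximizing $\lambda(x)-b-w(x)/l$, where $l\ge1$ is the number of uncovered strings containing $x$, and makes these $l$ strings a group.

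**Proposition 2** *In a balanced model there are inputs, with $n$ and $M_{opt}$ arbitrarily large, on which the cover found by* `Greedy` *costs at least a positive constant times $M_{opt}\log n/\log\log n$.*

The freedom to choose new patterns also matters. Theorem 4 of [BUV95] obtains a factor of about $\ln n$ when the patterns must be taken from a given list, and there the logarithm is unavoidable.

**Proposition 3** *Let $|\Sigma|\ge2$ and $0<\delta<1$. Given $A$ and a list of regular patterns with two stars each, it is NP-hard to find a cover by patterns from the list whose description length is within a factor $(1-\delta)\ln n$, plus $O(1)$, of the best such cover.*

We first describe the algorithm `Round` and prove Theorem 1. Then we show how to compute its input fast enough for Theorem 2. The propositions are proved last.

### 3.1 Rounding a fractional cover

Fix a fractional cover $F$ and a number $t>0$. The factor 2 corresponds to $t=1$.

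**Lemma 1** *For each $\alpha\in A$ there are a word $z_\alpha$ (the core of $\alpha$) and a set $S_\alpha\subseteq I_\alpha$ such that*

1. *$z_\alpha\sqsubseteq x_i$ for all $i\in S_\alpha$;*
2. *$y(S_\alpha)\ge 1/(1+t)$;*
3. *$\lambda(z_\alpha)\ge\lambda(\alpha)-(1+1/t)D_\alpha$.*

*Proof.* Put $T=(1+1/t)D_\alpha$. If $T=0$, then $x_i=\alpha$ for all $i\in I_\alpha$, and we take $z_\alpha=\alpha$. If $T\ge\lambda(\alpha)$, we take the empty word. In both cases let $S_\alpha=I_\alpha$.

Otherwise lay out $\alpha$ on the interval $[0,\lambda(\alpha)]$, giving each letter $c$ the length $\lambda(c)$. The stored occurrence of $x_i$ occupies an interval $[l_i,\lambda(\alpha)-r_i]$ with $l_i+r_i=d(\alpha,x_i)$. For $s\in[0,T]$ consider the window
$$[\,s,\ \lambda(\alpha)-T+s\,].$$
The occurrence of $x_i$ contains this window exactly when $l_i\le s\le T-r_i$. For a uniformly random $s$, this fails with probability at most $(l_i+r_i)/T$. The expected weight of the indices that fail is therefore at most $D_\alpha/T=t/(1+t)$.

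Choose $s$ for which the failing weight is at most $t/(1+t)$, and let $S_\alpha$ consist of the other indices of $I_\alpha$. The intersection of their occurrences is an occurrence of a word $z_\alpha$. It contains the window, whose length is $\lambda(\alpha)-T$. $\square$

A suitable $s$ is found by sorting the endpoints of the nonempty intervals $[l_i,T-r_i]$ and sweeping for a point of maximum weight. The cores are stored as positions in the input.

```
Round(F, t) return relaxed cover of A
    compute z_α and S_α for every α ∈ A; all indices are unmarked
    for α ∈ A in order of nonincreasing λ(z_α) do
        if some index in S_α carries a mark β then
            B_β ← B_β ∪ {α}
        else
            make α a leader; B_α ← {α}
            mark every index in S_α with α
    return {(z_β, B_β) | β is a leader}
```

Given the prefix sums of $\lambda$ along the input strings, the running time is that of sorting $\sum_\alpha|I_\alpha|$ numbers.

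**Lemma 2** `Round` *returns a relaxed cover $\Omega$ with*
$$W(\Omega)\le(1+t)W(F),\qquad D(\Omega)\le(1+1/t)D(F).$$

*Proof.* Let $\alpha\in B_\beta$, where possibly $\alpha=\beta$. There is an index $i\in S_\alpha\cap S_\beta$, and so $z_\beta\sqsubseteq x_i\sqsubseteq\alpha$. Hence $\Omega$ is a relaxed cover. Since $\beta$ was processed no later than $\alpha$, we have $\lambda(z_\beta)\ge\lambda(z_\alpha)$. Therefore
$$d(\alpha,z_\beta)\le\lambda(\alpha)-\lambda(z_\alpha)\le(1+1/t)D_\alpha ,$$
which gives the bound on $D(\Omega)$.

For a leader $\beta$, Lemma 1 and (2) give
$$w(z_\beta)\le(1+t)\,y(S_\beta)\,w(z_\beta)\le(1+t)\sum_{i\in S_\beta}y_iw(x_i).$$
The sets $S_\beta$ of different leaders are disjoint. Summing over the leaders gives the bound on $W(\Omega)$. $\square$

*Proof of Theorem 1.* Let $X$ be the set of all substrings of the strings in $A$, including the empty word. Consider every positive multiple $t$ of $1/N$ up to $1+\sqrt{\lambda(A)/a}$. For each one, solve $LP(X,t)$ within 1, apply `Round`, and remove the empty word as in Section 2. Return the best of these polynomially many covers.

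Let $\Omega'$ be any cover, and write $W'=W(\Omega')$ and $D'=D(\Omega')$. By Lemma 2, the cover obtained for $t$ has description length at most
$$M(\Omega')+tW'+D'/t+O(1).$$
We have $a\le W'=O(N)$ and $D'\le\lambda(A)$. So one of the values tried satisfies
$$\sqrt{D'/W'}\le t\le\sqrt{D'/W'}+1/N,$$
and for this value $tW'+D'/t\le2\sqrt{W'D'}+O(1)$. The last claim follows from $2\sqrt{W'D'}\le W'+D'\le M(\Omega')$. $\square$

### 3.2 A nearly linear implementation

From now on $t=1$. We need a fractional cover with
$$W(F)+D(F)\le(1+O(\epsilon))K^*+O(1). \tag{3}$$
Put $L=\log(N/\epsilon)$. We first reach (3) in time $O(\epsilon^{-3}NL^2)$, and afterwards replace $N$ by $n$ in the logarithm. We use the facts that suffix trees can be built in linear time [McC76], and that range extremum and lowest common ancestor queries take constant time after linear preprocessing [BF00].

**Candidate words.** Consider the compacted trie of all suffixes of the strings in $A$, with every suffix made an explicit node. We identify each node with the word it spells, so the root is the empty word. A node counts as its own ancestor.

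**Lemma 3** *In time $O(N)$ the edges of this trie can be subdivided to give a tree $\mathcal T$ with $O(N)$ nodes, such that some relaxed cover with $W+D=K^*$ uses only nodes of $\mathcal T$.*

*Proof.* The words on an edge, including the lower end and excluding the upper end, all occur in the same strings. A group $B$ of size $l$ with word $x$ contributes
$$\lambda(B)+a-(l\lambda(x)-\mu(x))$$
to $W+D$. So a nonempty $x$ may be replaced by a maximizer of $l\lambda-\mu$ on its edge.

If $l\ge\max_c\mu(c)/\lambda(c)$, the lower end is a maximizer. For each of the $O(1)$ smaller values of $l$, insert one maximizer on every edge as a node. It is found by a range maximum query on the prefix sums of $l\lambda-\mu$ along the input. $\square$

**A set cover instance.** We use the covering formulation of facility location [CNW80] with rounded distances. Let $\lambda_0=\min_c\lambda(c)$, and put
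$$\rho_0=0,\qquad \rho_k=\lambda_0(1+\epsilon)^k\quad(k\ge1).$$
Every value $d=d(\alpha,x)$ is either 0 or at least $\lambda_0$. Telescoping therefore gives
$$d\le\sum_{k:\ \rho_k<d}(\rho_{k+1}-\rho_k)\le(1+\epsilon)d. \tag{4}$$

A *demand* is a pair $(\alpha,k)$ with $\alpha\in A$ and $\rho_k<\lambda(\alpha)$. A node $x$ of $\mathcal T$ *meets* this demand if $x\sqsubseteq\alpha$ and $d(\alpha,x)\le\rho_k$. The demands are the elements to be covered, and there are two kinds of sets:

- for each node $x$, the set of demands that it meets, at cost $w(x)$;
- for each demand $(\alpha,k)$, its singleton, at cost $\rho_{k+1}-\rho_k$.

Let $Q$ be the minimum cost of a set cover. Take the nodes of the relaxed cover in Lemma 3. For each string $\alpha$, with word $x$, add the singletons of all $(\alpha,k)$ with $\rho_k<d(\alpha,x)$. This is a set cover, so (4) gives
$$Q\le(1+\epsilon)K^*. \tag{5}$$

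The next lemma describes the instance compactly. Repeated occurrences are handled as in Hui's method for counting colours in a tree [Hui92].

**Lemma 4** *The nodes meeting a demand form a nonempty disjoint union of descending paths in $\mathcal T$, none of which contains the root. Over all demands there are $O(N/\epsilon)$ paths, and their ends can be found in time $O(\epsilon^{-1}NL)$.*

*Proof.* Fix $(\alpha,k)$ and put $\theta=\lambda(\alpha)-\rho_k>0$. A node $x$ meets the demand exactly when $\lambda(x)\ge\theta$ and $x$ is an ancestor of a suffix $\sigma$ of $\alpha$. Only suffixes with $\lambda(\sigma)\ge\theta$ matter. They include $\alpha$, and there are at most $1+\rho_k/\lambda_0$ of them.

List these suffixes in preorder as $\sigma_1,\sigma_2,\dots$. The $j$-th path consists of the ancestors $x$ of $\sigma_j$ that have $\lambda(x)\ge\theta$ and, if $j>1$, are not ancestors of $\sigma_{j-1}$. The descendants of a node are consecutive in preorder. Hence each node meeting the demand lies on exactly one path, that of the first listed suffix in its subtree. The bottom of the path is $\sigma_j$. Its top is found in time $O(L)$ by binary search, using precomputed pointers to the $2^h$-th ancestors.

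For a fixed $\alpha$, the positive radii $\rho_k<\lambda(\alpha)$ form a geometric progression, and each is at least $\lambda_0$. The number of paths for $\alpha$ is thus at most
$$1+\sum_{k\ge1:\ \rho_k<\lambda(\alpha)}2\rho_k/\lambda_0=O(|\alpha|/\epsilon).\qquad\square$$

In particular, the number $m$ of demands is $O(N/\epsilon)$.

**Covering every demand many times.** Let $U=\lceil\epsilon^{-2}\ln(3m)\rceil$. Each demand $e$ has a counter $h_e$, initially 0, and is *live* while $h_e<U$. Its weight $\phi_e$ is $(1-\epsilon)^{h_e}$ while it is live, and 0 afterwards. The *efficiency* of a set $S$ is $\phi(S)/\mathrm{cost}(S)$, where $\phi(S)=\sum_{e\in S}\phi_e$. The following procedure is the standard one [You14], organized in phases as in [Fle00].

```
Multicover
    η ← the largest efficiency of a set
    while some demand is live do
        for every set S do
            while the efficiency of S is at least η do
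                pick one more copy of S
                increase h_e by 1 for every live e ∈ S
        η ← η/(1+ε)
```

**Lemma 5** *The sets picked by* `Multicover` *have total cost at most $(1+\epsilon)(1+3\epsilon)UQ$. The procedure can be implemented in time $O(\epsilon^{-3}NL^2)$.*

*Proof.* Efficiencies never increase, so none exceeds $(1+\epsilon)\eta$ at any time. Let $\Phi=\sum_e\phi_e$. Some set of an optimal set cover has efficiency at least $\Phi/Q$. Hence a set $S$ is picked only when
$$\phi(S)\ge\frac{\Phi\cdot\mathrm{cost}(S)}{(1+\epsilon)Q}. \tag{6}$$
Picking $S$ decreases $\Phi$ by at least $\epsilon\phi(S)$. Let $C$ be the cost of all picks except the last. Initially $\Phi=m$, and some demand is live just before the last pick. Therefore
$$(1-\epsilon)^U\le m\exp\Bigl(-\frac{\epsilon C}{(1+\epsilon)Q}\Bigr).$$
Since $\ln m\le\epsilon^2U$ and $-\ln(1-\epsilon)\le\epsilon+\epsilon^2$, we get $C\le(1+\epsilon)(1+2\epsilon)UQ$. By (6), the last pick costs at most $(1+\epsilon)Q\le(1+\epsilon)\epsilon UQ$. This proves the cost bound.

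Singletons are handled directly. For the node sets we maintain two structures on the paths of Lemma 4.

*Computing $\phi(S)$.* For each path of a demand $e$, place $+\phi_e$ at its bottom and $-\phi_e$ at the parent of its top. The path contributes $\phi_e$ to the sum over the subtree of $x$ if it contains $x$, and 0 otherwise. The paths of one demand are disjoint, so this subtree sum is the weight of the set of $x$. A balanced tree of partial sums over the preorder supports a query or an update in time $O(L)$.

*Listing the live demands of a set.* Sort the paths by the preorder numbers of their bottoms. Store the depth of each top in a balanced tree of range minima, and replace it by $\infty$ when the demand ceases to be live. A path contains $x$ exactly when its bottom is in the subtree of $x$ and its top is no deeper than $x$. The live demands met by $x$ can thus be listed in time $O(L)$ each. The bottom of each reported path also identifies an occurrence of $x$ in the string concerned.

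Every pick increases a counter, and every counter is increased $U$ times. One increase takes time $O(L)$ for each path of the demand. All picks together therefore take time $O((N/\epsilon)UL)=O(\epsilon^{-3}NL^2)$.

It remains to count the unsuccessful tests, of which there are $O(N/\epsilon)$ for each value of $\eta$. All costs lie between a positive constant times $\epsilon$ and $O(N)$. So initially $\eta=O(m/\epsilon)$. While a demand is live, its singleton shows that $\eta\ge(1-\epsilon)^U/O(N)$. The number of values of $\eta$ is thus
$$O(\epsilon^{-1}(L+\epsilon U))=O(\epsilon^{-2}L).$$
Each test takes time $O(L)$, which gives the claimed total. $\square$

*Proof of Theorem 2.* Run `Multicover`. Form a fractional cover $F$ with one index for each pick of a node and $U$ further indices for the empty word. Give every index the weight $1/U$.

For $\alpha\in A$, consider the node picks that increased a counter of $\alpha$, together with the $U$ further indices. Let $I_\alpha$ consist of $U$ of these indices with the smallest values of $d(\alpha,x_i)$.

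Suppose that the singleton of $(\alpha,k)$ was picked $g_{\alpha k}$ times. The other $U-g_{\alpha k}$ increases of its counter came from distinct node picks with $d(\alpha,x_i)\le\rho_k$. So at most $g_{\alpha k}$ indices in $I_\alpha$ have $d(\alpha,x_i)>\rho_k$. By (4),
$$U D_\alpha\le\sum_k g_{\alpha k}(\rho_{k+1}-\rho_k).$$
Thus the singleton picks pay for $U\cdot D(F)$, and the node picks pay for $U(W(F)-a)$. Lemma 5 and (5) give
$$W(F)+D(F)\le(1+\epsilon)^2(1+3\epsilon)K^*+a,$$
which is (3). Building $F$ and running `Round` requires sorting $O(mU)$ items. The total time is therefore $O(\epsilon^{-3}NL^2)$.

If $N$ is very large compared with $n/\epsilon$, we reach (3) in another way. Let $\ell$ be the length of a longest string in $A$. Each letter of that string is paid for in $W$ or in $D$, so $\ell=O(K^*)$. Put $\Delta=\lceil\epsilon\ell/n\rceil$. Let $X$ consist of the empty word and of all substrings of input strings whose two boundaries are at multiples of $\Delta$. Then $|X|=O(n^3/\epsilon^2)$.

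Every substring of an input string can be shortened to a word of $X$ by deleting at most $2(\Delta-1)\le2\epsilon\ell/n$ letters from its ends. Doing this in an optimal relaxed cover does not increase $W$, and it increases $D$ by $O(\epsilon\ell)=O(\epsilon K^*)$. Hence solving $LP(X,1)$ within 1 gives (3).

After $O(N)$ preprocessing, we can search for a word of $X$ in a string $\alpha$ in time $O(\log N)$. This is a binary search among the sorted suffixes of $\alpha$, with one lowest common ancestor query for each comparison. So the program can be built, solved and rounded in total time
$$O\bigl(N+(n\epsilon^{-1}\log N)^\gamma\bigr)$$
for an absolute constant $\gamma$.

If $N\ge(n/\epsilon)^{2\gamma}$, this time is $O(N)$. Otherwise $L=O(\log(n/\epsilon))$ and we use `Multicover`. In both cases, (1), (3) and Lemma 2 give $M(\Omega)\le(2+O(\epsilon))M_{opt}+O(1)$. Dividing $\epsilon$ by a suitable constant completes the proof. $\square$

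### 3.3 Lower bounds

*Proof of Proposition 1.* Minimum vertex cover in graphs of maximum degree 4 is NP-hard to approximate within any constant factor below $53/52$ [CC06]. Take such a graph with vertices $1,\dots,g$, with $m\ge1$ edges, and with minimum vertex cover size $\tau\ge m/4$.

Choose the unit of length so that $\lambda(0)+\lambda(1)=1$. Put $H=g^2$ and
$$X_u=(0^u1^u)^{\lfloor H/u\rfloor},\qquad A=\{X_uX_v\mid uv\text{ is an edge},\ u<v\}.$$
Then $H-g\le\lambda(X_u)\le H$. Using the words $X_u$ of a minimum vertex cover shows that
$$M_{opt}\le(m+\tau)H+O(m).$$

Now let $\Omega$ be any cover. Call a group $B_j$ *centred* if $|B_j|\ge2$ and $x_j$ has at least three maximal runs of equal letters. An inner run of such an $x_j$ is a maximal run in every string of $B_j$. Its length is therefore a common endpoint of all the corresponding edges. Two distinct edges share at most one endpoint, so all inner runs have the same length $u$ and lie within $X_u$. Hence $\lambda(x_j)\le H+2g$. Every other group with at least two strings has $\lambda(x_j)\le2g$.

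Take the common endpoint of each centred group and one endpoint of each edge in the other groups. This gives a vertex cover of size
$$\tau'\le m-\sum_{B_j\text{ centred}}(|B_j|-1).$$
Since $\mu=\lambda$,
$$M(\Omega)\ge\lambda(A)-\sum_j(|B_j|-1)\lambda(x_j)\ge2m(H-g)-(m-\tau')H-2gm=(m+\tau')H-4gm.$$
If $M(\Omega)\le(1+\delta)M_{opt}+O(1)$, it follows that
$$\tau'\le\tau+\delta(m+\tau)+O(m/g)\le(1+5\delta+O(1/g))\tau .$$
For $\delta<1/260$ and large $g$, this factor is bounded by a constant below $53/52$. $\square$

*Proof of Proposition 2.* Fix $k\ge2$. For $j=1,\dots,k$ put $n_j=k^{k+1-j}$ and $s_j=n_j+\dots+n_k$, and define $\xi_j>0$ by
$$(1+\xi_j)(1-1/n_j)=1-1/(s_j+1).$$
Since $s_j+1<n_jk/(k-1)$, we have
$$n_j\xi_j=\frac{1-n_j/(s_j+1)}{1-1/n_j}\le\frac2k .$$
In particular, $\xi_j<1$. Let $A$ be the union of the families
$$A_j=\{0^H1^j0^{\lfloor\xi_jH\rfloor}1^i\mid 1\le i\le n_j\}.$$
We let $H$ tend to infinity and measure lengths in units of $H\lambda(0)$. The single word $0^H$ gives
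$$M_{opt}\le1+\sum_jn_j\xi_j+o(1)\le3+o(1).$$

Suppose that exactly $A_j,\dots,A_k$ are uncovered. A word with $\zeta H$ zeros that occurs in $l$ uncovered strings has greedy score $\zeta(1-1/l)+o(1)$, uniformly over all words. The longest common prefix of $A_j$ scores $1-1/(s_j+1)+o(1)$.

A word occurring in two families takes its zeros from a single run. It has $\zeta\le1$, and so it scores at most $1-1/s_j+o(1)$. A word occurring only in $A_i$ scores at most $(1+\xi_i)(1-1/l)+o(1)$, where $l\le n_i$. The limit of this bound is strictly below $1-1/(s_j+1)$ unless $i=j$ and $l=n_j$.

For large $H$, therefore, `Greedy` next covers exactly $A_j$, by a word with $\zeta=1+\xi_j-o(1)$. By induction it pays at least $k$ units for its patterns. Finally, $k^k\le n\le2k^k$, so $k$ is of order $\log n/\log\log n$. $\square$

*Proof of Proposition 3.* For every fixed $\delta'>0$, set cover on $n$ elements is NP-hard to approximate within $(1-\delta')\ln n$ [DS14]. Given sets $S_1,\dots,S_h$ with union $\{1,\dots,n\}$, form the strings and patterns
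$$\alpha_e=0^H\,1^e\prod_{i:\ e\in S_i}(10^i1),\qquad \pi_i=0^H*10^i1*{}.$$
The strings are distinct, and $\pi_i$ matches $\alpha_e$ exactly when $e\in S_i$.

A cover by $k$ of these patterns costs at least $kH\mu(0)$ and yields a set cover of size at most $k$. A minimum set cover, of size $\tau$, yields a cover of cost at most $\tau H\mu(0)+R$. Here $R$ is a positive integer polynomial in $n$ and $h$ that does not depend on $H$. With $H=nR$, the approximation in the proposition would give $k\le(1-\delta/2)\tau\ln n$ for all large $n$. $\square$

## 4. Conclusions

The MDL cover by substring patterns can be approximated within a constant factor in nearly linear time, and it has no approximation scheme unless P = NP. The best factor attainable in polynomial time for all models then lies between $261/260$ and 2. Its exact value is open.

For regular patterns taken from a given list, the logarithmic factor of [BUV95] is optimal. We have not improved their factor for the case where all regular patterns with a bounded number of stars are available. Two such patterns can each explain almost all of a string and still have their gaps far apart, so the argument of Lemma 1 does not carry over. This case, and the case of PROSITE patterns, remain open.

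## References

[BF00] M. A. Bender and M. Farach-Colton. The LCA problem revisited. In *Proc. LATIN*, pages 88–94, 2000.

[BUV95] A. Brāzma, E. Ukkonen, and J. Vilo. Finding a good collection of patterns covering a set of sequences. Report C-1995-60, Department of Computer Science, University of Helsinki, 1995.

[BUV96] A. Brāzma, E. Ukkonen, and J. Vilo. Discovering unbounded unions of regular pattern languages from positive examples. In *Proc. ISAAC*, pages 95–104, 1996.

[CC06] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354(3):320–338, 2006.

[CH20] T. M. Chan and Q. He. Faster approximation algorithms for geometric set cover. In *Proc. SoCG*, 2020. arXiv:2003.13420.

[CHQ20] C. Chekuri, S. Har-Peled, and K. Quanrud. Fast LP-based approximations for geometric packing and covering problems. In *Proc. SODA*, 2020.

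[Chv79] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.

[CNW80] G. Cornuéjols, G. L. Nemhauser, and L. A. Wolsey. A canonical representation of simple plant location problems and its applications. *SIAM J. Algebraic Discrete Methods*, 1:261–272, 1980.

[CS03] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.*, 33:1–25, 2003.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, pages 624–633, 2014.

[Fle00] L. K. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM J. Discrete Math.*, 13:505–520, 2000.

[Gal22] E. Galbrun. The minimum description length principle for pattern mining: a survey. *Data Mining and Knowledge Discovery*, 36, 2022. arXiv:2007.14009.

[HMM26] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

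[Hui92] L. C. K. Hui. Color set size problem with application to string matching. In *Proc. CPM*, pages 230–243, 1992.

[KMU95] P. Kilpeläinen, H. Mannila, and E. Ukkonen. MDL learning of unions of simple pattern languages from positive examples. In *Proc. EuroCOLT*, pages 252–260, 1995.

[LV92] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proc. STOC*, pages 771–782, 1992.

[McC76] E. M. McCreight. A space-economical suffix tree construction algorithm. *Journal of the ACM*, 23:262–272, 1976.

[Ris78] J. Rissanen. Modeling by shortest data description. *Automatica*, 14:465–471, 1978.

[STA97] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proc. STOC*, pages 265–274, 1997.

[You00] N. E. Young. K-medians, facility location, and the Chernoff–Wald bound. In *Proc. SODA*, 2000. arXiv:cs/0205047.

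[You14] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
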